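# Exactly Balanced Voronoi Tessellations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tessellated Wasserstein auto-encoders divide the support of a prior into $m$ Voronoi regions and treat the regions as equally probable. A centroidal Voronoi tessellation (CVT) does not guarantee this, and the exact construction used with the model is confined to 241 regions in dimension eight. We determine how far exactness can be extended. For $d\ge2$, we prove that a prior on a convex body in $\mathbb R^d$ is doubling if and only if, for every $m$, it has an unweighted Voronoi tessellation into $m$ regions of probability exactly $1/m$ with a uniformly bounded ratio of outer to inner radius about the generators. For densities bounded above and away from zero, the regions have the optimal diameter $\mathcal O(m^{-1/d})$. Existence can fail when $d=1$. Centroidality cannot be added in general: some continuous densities, arbitrarily close to uniform, have no CVT with equally probable regions for any $m\ge2$. For these densities and large $m$, every Voronoi tessellation of bounded radius ratio misses one of the two requirements by at least $(\log m)^{-4d-3}$ on a fixed fraction of its regions.

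## 1 Introduction

Dividing a distribution into small parts of equal probability is a basic step in stratified sampling and quantization. The simplest description of such a division is a list of generators, with each point assigned to the nearest one. The tessellated Wasserstein auto-encoder (TWAE) of Gai and Zhang (2020) uses this description to design batches. It divides the support of a prior $P$ into Voronoi regions $V_1,\dots,V_m$ and compares an equally large batch of encoded data with the prior on each region.

Equal batches make the training target the mixture $\bar P=\frac1m\sum_jP(\cdot\mid V_j)$, and
$$\|\bar P-P\|_{\rm TV}=\frac12\sum_j\Big|P(V_j)-\frac1m\Big|.\tag{1}$$
The target is therefore the prior only when the tessellation is *balanced*, meaning that every region has probability $1/m$. Gai and Zhang assume balance, take $P$ uniform on a ball, and offer two tessellations. The first is a CVT, whose regions are only roughly equal. The second comes from the $E_8$ lattice and is exact, but has $d=8$ and $m=241$.

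Balance is easy to obtain if the generators carry weights. Without weights, moving a generator gains mass on one side and loses it on the other, so the usual monotonicity is lost. The best general existence result that we know, by Pavone et al. (2009), covers uniform priors and gives parallel slabs, whose diameters do not shrink.

In this paper, we characterize the priors on a convex body that have balanced Voronoi tessellations with uniformly round regions for every $m$. For $d\ge2$, they are exactly the doubling priors (Theorem 7). For any prior that has full support in the body and charges no hyperplane, the same construction gives balanced regions of vanishing diameter (Corollary 9). The idea is to place generators in tight clusters. Seen from a distance, a cluster acts as one generator whose weight depends on the direction.

We then prove two limits. On the line, balanced tessellations can fail to exist for infinitely many $m$, even for a continuous, nearly uniform density (Theorem 10). For $d\ge2$, there are continuous, nearly uniform densities for which balance and centroidality are incompatible, with a quantitative lower bound when the regions are round (Theorem 11).

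Section 2 fixes notation and reviews earlier work. Section 3 gives the construction. Section 4 proves the results, and Section 5 discusses what remains open.

## 2 Related Work

We recall Voronoi tessellations in Sec 2.1, equal-measure partitions in Sec 2.2 and doubling measures in Sec 2.3.

### 2.1 Centroidal Voronoi Tessellation

Throughout, $B(z,r)$ is an open ball and $\Omega\subset\mathbb R^d$ is a convex body of diameter one containing $B(o,\kappa)$. A prior $P$ is a Borel probability measure on $\Omega$. Distinct generators $x_1,\dots,x_m\in\mathbb R^d$ define the regions
$$V_j=\{z\in\Omega:|z-x_j|\le|z-x_k|\text{ for all }k\}.$$

**Definition 1.** The tessellation is *balanced* if $P(V_j)=1/m$ for all $j$. It is *$A$-round* if there are radii $r_j>0$ with
$$B(x_j,r_j)\subset V_j\subset B(x_j,Ar_j).$$
It is a *CVT* if each $x_j$ equals the centroid $c_j$ of $P(\cdot\mid V_j)$.

Minimizers of the clustering energy
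$$\mathcal E=\int\min_j|z-x_j|^2\,dP(z)$$
are CVTs (Du et al., 1999). Gai and Zhang bound the measurement error of TWAE by a multiple of this energy. For a density $\rho$, optimal generators are asymptotically distributed in proportion to $\rho^{d/(d+2)}$ (Graf and Luschgy, 2000). That result concerns global minimizers, whereas Theorem 11 also covers all other CVTs.

### 2.2 Partitions of Equal Measure

For an absolutely continuous prior, adding weights to the squared distances produces any prescribed masses (Aurenhammer et al., 1998). The resulting power diagrams underlie convex equipartition theorems (Karasev et al., 2014), and they can be both balanced and centroidal (de Goes et al., 2012).

Equal-measure partitions with diameters of optimal order are known for spheres (Feige and Schechtman, 2002) and for connected Ahlfors regular spaces (Gigante and Leopardi, 2017). Voinov (2026) treats prescribed measures. The parts in these results need not be Voronoi regions. We borrow from Gigante and Leopardi the idea of passing remainders along a spanning tree.

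The closest work is that of Pavone et al. (2009). They construct balanced unweighted diagrams for uniform priors on a class of sets that includes convex bodies. They also give a nonuniform counterexample on the line, of which Theorem 10 is an asymptotic version. Limits of Voronoi diagrams with colliding generators, which underlie Lemma 2, were studied by Lindenbergh (2002).

### 2.3 Doubling Measures

The prior is *doubling* with constant $D$ if $P(B(z,2r))\le D\,P(B(z,r))$ for all $z\in\Omega$ and $r>0$. Densities bounded above and away from zero are doubling, and so are some singular measures. Convexity gives
$$B(z+r(o-z),\kappa r)\subset\Omega\cap B(z,r)\qquad(z\in\Omega,\ 0<r\le1).\tag{2}$$
Write $H_s$ for the closed $s$-neighborhood of a hyperplane $H$. The following porosity estimate is standard.

**Lemma 1.** *If $P$ is doubling, there are $C,\alpha>0$, depending only on $D$ and $\kappa$, such that*
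$$P(B(z,r)\cap H_{\delta r})\le C\delta^\alpha P(B(z,r))$$
*for all hyperplanes $H$, all $z\in\Omega$ and all $r,\delta\in(0,1]$.*

*Proof.* Put $G_s=\Omega\cap B(z,r+s)\cap H_s$ for $s\le r$. Take a maximal $s$-separated set $\{y_i\}$ in $G_{\kapp a s/8}$. The balls $B(y_i,s)$ cover $G_{\kappa s/8}$, and the sets $\Omega\cap B(y_i,s/2)$ are disjoint subsets of $G_s$. By (2), each of these subsets contains a ball of radius $\kappa s/8$ at distance at least $\kappa s/4$ from $H$. Doubling gives $P(G_s)\ge(1+c)P(G_{\kappa s/8})$. Iterate, and use $P(G_r)\le D\,P(B(z,r))$. ∎

## 3 Balanced Voronoi Tessellation

Let $d\ge2$. Sec 3.1 describes the effect of replacing generators by clusters. Sec 3.2 applies this operation twice to build a continuous family of tessellations.

### 3.1 Nets and Clusters

Fix a positive function $b$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. Suppose that a number $M>0$ and a 1-Lipschitz function $R:\Omega\to(0,1]$ satisfy
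$$P(B(z,\delta R(z)))\ge b(\delta)M,\qquad P(B(z,R(z))\cap H_{\delta R(z)})\le\omega(\delta)M\tag{3}$$
for all $z\in\Omega$, $\delta\in(0,1]$ and hyperplanes $H$. In particular, hyperplanes are null. The masses of Voronoi regions therefore depend continuously on distinct generators.

A finite set $Y\subset\Omega$ is an *$L$-net* if the balls $B(y,R(y)/L)$, $y\in Y$, are disjoint subsets of $\Omega$, and $\operatorname{dist}(z,Y)\le R(z)/20$ on $\Omega$. Its regions satisfy
$$B\big(y,R(y)/(2L)\big)\subset V_y\subset\bar B\big(y,R(y)/19\big),\tag{4}$$
so its tessellation is $L$-round.

**Lemma 2.** *Let $Y$ be an $L$-net. For each $y\in Y$, let $\Lambda_y$ be a nonempty set of vectors of length at most $L$ and mutual distance at least $1/L$. Put*
$$Y'=\{y+\epsilon R(y)p:y\in Y,\ p\in\Lambda_y\},\qquad \mathcal N_y(p)=\{v:\langle p,v\rangle=\max_{p'\in\Lambda_y}\langle p',v\rangle\}.$$
*If $\epsilon$ is small in terms of $d$ and $L$, the following hold.*

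1. *The balls $B(x,\epsilon R(x)/(4L))$, $x\in Y'$, are disjoint subsets of $\Omega$, and $\operatorname{dist}(z,Y')\le\operatorname{dist}(z,Y)+2L\epsilon R(z)$.*
2. *With $C=C(d,L)$, the region $V'$ of $y+\epsilon R(y)p$ satisfies*
$$\big|P(V')-P(V_y\cap(y+\mathcal N_y(p)))\big|\le C\omega(C\epsilon)M.$$

*Proof.* The balls belonging to one cluster are disjoint and lie in $B(y,R(y)/L)$. A point $y\in Y$ nearest to $z$ has $R(y)\le2R(z)$. This proves the first assertion.

For the second, let $z$ belong to exactly one of the two sets. Choose a nearest point $y_1\in Y$, a vector $p_1$ with $z-y_1\in\mathcal N_{y_1}(p_1)$, and a nearest point $y_2+\epsilon R(y_2)p_2\in Y'$. We can choose them so that exactly one of the pairs $(y_1,p_1)$, $(y_2,p_2)$ equals $(y,p)$. Both $y_1$ and $y_2$ are within $R(z)/10$ of $z$, and
$$0\le|z-y_2|-|z-y_1|\le4L\epsilon R(z).$$
If $y_1\ne y_2$, then $z$ is within $C\epsilon R(y)$ of their bisector. Otherwise, expanding the squared distances gives
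$$0\le\langle z-y,p_1-p_2\rangle\le\epsilon R(y)L^2/2,$$
so $z$ is within $C\epsilon R(y)$ of $y+(p_1-p_2)^\perp$. By packing, at most $C$ hyperplanes occur. Since $z\in B(y,R(y))$, (3) applies. ∎

### 3.2 Model Construction

Put $K=mM$. We choose $\sigma,\lambda,T,\epsilon$ small, in this order. We then require $K$ to be large, and finally choose $\eta\le\epsilon^2$ small. Each choice may depend on $d,\kappa,b,\omega$ and the preceding parameters. The symbol $C_0$ denotes constants depending only on $d$ and $\kappa$.

**Step 1: coarse regions.** Take a maximal set $Y=\{y_i:i\in I\}$ such that, with $R_i=R(y_i)$,
$$B(y_i,\kappa R_i/100)\subset\Omega,\qquad|y_i-y_j|\ge\max(R_i,R_j)/100\quad(i\ne j).$$
For $z\in\Omega$, the point $z'=z+R(z)(o-z)/50$ satisfies the first condition by (2). Maximality gives $\operatorname{dist}(z',Y)\le R(z')/99$, and hence $\operatorname{dist}(z,Y)\le R(z)/30$. Thus $Y$ is a $(100/\kappa)$-net. Call its regions $U_i$.

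Let $\zeta_i(\theta)$ be the point where the ray from $y_i$ in the unit direction $\theta$ leaves $U_i$. By convexity and (4), $\zeta_i$ is $C_0R_i$-Lipschitz. By packing, each region meets at most $C_0$ others, and each point of $\Omega$ lies in at most $C_0$ balls $B(y_i,R_i/2)$.

**Step 2: polytopes.** Choose a finite $\sigma/2$-dense set of unit vectors $\nu_l$ in general position. The polytope
$$\Pi(s)=\{p:\langle p,\nu_l\rangle\le1+s_l\text{ for all }l\}$$
is simple at $s=0$. For small $s\ge0$, its vertices $p_a(s)$, $a\in J$, are therefore affine in $s$, and their normal cones $\mathcal N_a$ do not depend on $s$. The unit vectors of $\mathcal N_a$ lie in a cap whose interior contains no $\nu_l$, so they are within $\sigma$ of one another. Write a unit vector of $\mathcal N_a$ as $\theta=\sum c_l\nu_l$ in terms of the edges of that cone. The support function of $\Pi(s)$ is then
$$h_s(\theta)=\sum c_l(1+s_l),\qquad c_l\ge0,\quad1\le\sum c_l\le1+\sigma^2.\tag{5}$$

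Introduce controls $w_i\in[0,|I|]$ and $t_{ia}\in[0,T]$. With $[x]=\min(1,\max(0,x))$, set
$$\chi_k(z)=(R_k/2-|z-y_k|)_+,\qquad g_i(z)=\sum_k\chi_k(z)\,[w_i-w_k].$$
These functions are $C_0$-Lipschitz on $\Omega$, and
$$0\le g_i\le C_0R,\qquad g_i-g_j\ge\chi_j\quad\text{if }w_i\ge w_j+1.\tag{6}$$
So $g$ records the local order of the $w_i$ while staying bounded independently of $|I|$. Define
$$s_{il}=\lambda g_i(\zeta_i(\nu_l))/R_i,\qquad p_{ia}=e^{t_{ia}}p_a(s_i),\qquad x_{ia}=y_i+\epsilon R_ip_{ia}.$$
For small $\lambda$ and $T$, the vectors $p_{ia}$ of each cluster are uniformly separated and have length at most two. By Lemma 2, the points $x_{ia}$ form a net whose distance function is at most $R/25$. Call its regions $W_{ia}$. By (3) and (4),
$$c_1M\le P(W_{ia})\le\omega(1)M,\tag{7}$$
where $c_1>0$ is independent of $K$ and of the controls.

**Step 3: integer quotas.** A superscript $0$ refers to the controls $w=t=0$. Put $\mu_{ia}=mP(W^0_{ia})$ and $\mu_i=\sum_a\mu_{ia}$.

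Take a rooted spanning tree of the graph of intersecting coarse regions. Let $\Sigma_i$ be the sum of the $\mu_j$ over the subtree at $i$, and put
$$n_i=\lfloor\Sigma_i\rfloor-\sum_{j\text{ a child of }i}\lfloor\Sigma_j\rfloor.$$
Then $\sum_in_i=m$. If $\partial S$ is the set of tree edges leaving $S\subset I$, telescoping gives
$$\Big|\sum_{i\in S}(n_i-\mu_i)\Big|\le|\partial S|.\tag{8}$$
Set $n_{ia}=\lfloor\mu_{ia}\rfloor$ for all but one $a$, and choose the last so that $\sum_an_{ia}=n_i$. Then
$$\sum_a|n_{ia}-\mu_{ia}|\le C_0+2|J|.\tag{9}$$
The quotas do not depend on the controls. By (7), they are comparable to $K$.

**Step 4: polygons.** Fix $(i,a)$ and write $n=n_{ia}$. Let $\Theta$ be the distribution function, under $P(\cdot\mid W_{ia})$, of the polar angle of the first two coordinates of $z-x_{ia}$. By (3) and (4), $\Theta$ is strictly increasing on $[0,2\pi]$ and jointly continuous in the angle and the controls. Its inverse is therefore jointly continuous too.

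Introduce controls $u_{iak}\in[-1/3,1/3]$ for $0<k<n$, and put
$$\phi_0=0,\qquad\phi_k=\Theta^{-1}\big((k+u_{iak})/n\big),\qquad\phi_n=2\pi.$$
Each wedge $[\phi_{k-1},\phi_k]$ has conditional probability between $1/(3n)$ and $5/(3n)$. A wedge of angle $\pi/2$ has conditional probability bounded below independently of $K$, so for large $K$ all angles are less than $\pi/2$. The second bound in (3) keeps all angles above a positive constant, which may depend on $K$.

With $e(\phi)=(\cos\phi,\sin\phi,0,\dots,0)$, define
$$q_k=\frac{e((\phi_{k-1}+\phi_k)/2)}{\cos((\phi_k-\phi_{k-1})/2)}.\tag{10}$$
We have $\langle q_k,e(\phi)\rangle\ge1$ exactly on the $k$th wedge. That wedge is therefore the normal cone of $q_k$. The $q_k$ are uniformly separated and have length at most $\sqrt2$.

The final generators are $x_{ia}+\eta R(x_{ia})q_k$ for $1\le k\le n_{ia}$. There are $m$ of them, and by Lemma 2 they form an $L$-net with $L=L(d,\kappa,b,\omega,K)$. Let $\pi_{iak}$ be $m$ times the probability of the corresponding region, and let $\pi_{ia}=\sum_k\pi_{iak}$. To each control we attach a continuous *excess*:

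| Control | Effect | Excess |
|---|---|---|
| $w_i$ | Moves the boundaries between clusters | $E_i=\sum_a\pi_{ia}-n_i$ |
| $t_{ia}$ | Widens a normal cone | $E_{ia}=\pi_{ia}-n_{ia}$ |
| $u_{iak}$ | Rotates a side of a wedge | $E_{iak}=\sum_{l\le k}\pi_{ial}-k\pi_{ia}/n_{ia}$ |

The tessellation is balanced when all excesses vanish.

## 4 Theoretical Analysis

Sec 4.1 finds a common zero of the excesses, and Sec 4.2 deduces the characterization. Secs 4.3 and 4.4 prove the two limits.

### 4.1 Exact Balance

The next three lemmas hold for all values of the controls not mentioned in their hypotheses.

**Lemma 3.** *If $\varnothing\ne S\subsetneq I$ and $\min_Sw_i\ge\max_{I\setminus S}w_j+1$, then $\sum_{i\in S}E_i>0$.*

*Proof.* Put $f_i(z)=\min_a|z-x^0_{ia}|$, and let $\tilde f_i(z)$ be the distance to the final generators descending from $y_i$. Both are within $3\epsilon R_i$ of $|z-y_i|$. The function
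$$F=\min_{i\in S}f_i-\min_{j\notin S}f_j$$
is 2-Lipschitz, and $mP(F\le0)=\sum_S\mu_i$. We claim that the final regions descending from $S$ cover $\{F\le\epsilon\lambda R/10\}$.

Take $z$ in this set, and let $i$ minimize $f_i(z)$ over $S$. Suppose that some $j\notin S$ minimizes $\tilde f_j(z)$ over all of $I$. Comparison with the nearest coarse generator gives
$$|z-y_i|,\ |z-y_j|\le\operatorname{dist}(z,Y)+11\epsilon R(z)\le R(z)/20.$$
In particular, $R_i$ and $R_j$ lie between $0.95R(z)$ and $1.05R(z)$, and $\chi_j(z)\ge0.4R(z)$.

The Minkowski gauge of $U_i-y_i$ at $z-y_i$ is the maximum of the gauge of $\Omega-y_i$, which is at most one, and the numbers
$$1+\frac{|z-y_i|^2-|z-y_k|^2}{|y_i-y_k|^2},\qquad k\ne i.$$
All these numbers are at most $1+C_0\epsilon$, and the one with $k=j$ is at least $1-C_0\epsilon$. Hence $|z-y_i|\ge R_i/C_0$, and the direction $\theta$ of $z-y_i$ satisfies $|\zeta_i(\theta)-z|\le C_0\epsilon R_i$.

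Taylor expansion of the distance, followed by (5) and the Lipschitz bounds on $g_i$ and $\zeta_i$, gives
$$\begin{aligned}
f_i(z)-\tilde f_i(z)&=\epsilon R_i\big(h_{s_i}(\theta)-h_0(\theta)\big)+\mathcal O\big(\epsilon(T+\epsilon)R_i\big)\\
&=\epsilon\lambda g_i(z)+\mathcal O\big(\epsilon(\lambda\sigma+T+\epsilon)R(z)\big).
\end{aligned}$$
The implied constants depend only on $d$ and $\kappa$, and the same expansion holds for $j$. Our order of choices makes the two errors together at most $0.2\epsilon\lambda R(z)$. Since $f_i(z)-f_j(z)\le F(z)$, (6) yields
$$\tilde f_i(z)-\tilde f_j(z)\le(0.1-0.4+0.2)\epsilon\lambda R(z)<0.$$
This contradicts the choice of $j$ and proves the claim.

Now take a tree edge with $i\in S$ and $j\notin S$. Separation of $Y$ gives $F(y_i)<0$ and $F(y_j)>\epsilon\lambda R_j$. So some $z\in[y_i,y_j]$ has $F(z)=\epsilon\lambda R(z)/20$, and
$$\Omega\cap B(z,\epsilon\lambda R(z)/50)\subset\{0<F\le\epsilon\lambda R/10\}.$$
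This ball has mass at least $b(\epsilon\lambda/50)M$ and lies in $B(y_i,R_i/2)$. The balls obtained from different edges overlap at most $C_0$ times. By the claim and (8),
$$\sum_SE_i\ge\big(b(\epsilon\lambda/50)K/C_0-1\big)|\partial S|>0$$
for large $K$. ∎

**Lemma 4.** *Put $\gamma=T/|J|$. If $\varnothing\ne G\subsetneq J$ and $\min_Gt_{ia}\ge\max_{J\setminus G}t_{ia}+\gamma$, then $\sum_{a\in G}E_{ia}>0$.*

*Proof.* Let $\Gamma$ be the set of unit vectors in $\bigcup_{a\in G}\mathcal N_a$. Suppose that a unit vector $\theta$ satisfies $|\theta-\theta'|<\gamma/8$ for some $\theta'\in\Gamma\cap\mathcal N_a$ with $a\in G$. Since $|p_a(s_i)|\le2$ and $h_{s_i}\ge1$ on the sphere,
$$\langle p_a(s_i),\theta\rangle\ge h_{s_i}(\theta)-4|\theta-\theta'|>e^{-\gamma}h_{s_i}(\theta).$$
It follows that $\langle p_{ia},\theta\rangle>\langle p_{ia'},\theta\rangle$ for every $a'\notin G$. So the normal cones of the $p_{ia}$, $a\in G$, cover the open $\gamma/8$-neighborhood of $\Gamma$ in the sphere.

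For small $T$, each $\mathcal N_{a'}$ contains a cap of radius $\gamma$. The sphere is connected because $d\ge2$, so it has a point at distance exactly $\gamma/16$ from $\Gamma$. The open cap of radius $\gamma/16$ about that point is covered and misses $\Gamma$. Its cone with apex $y_i$ contains a ball of radius $\gamma R_i/C_0$ inside $U_i$. This ball has mass at least $c_2M$, where $c_2>0$ is independent of $\epsilon$.

Apply Lemma 2 to both $W_{ia}$ and $W^0_{ia}$. We obtain
$$\sum_{a\in G}\big(mP(W_{ia})-\mu_{ia}\big)\ge\big(c_2-C\omega(C\epsilon)\big)K\ge c_2K/2.$$
For small $\eta$, Lemma 2 also gives $|\pi_{ia}-mP(W_{ia})|\le1$. By (9), $\sum_GE_{ia}\ge c_2K/2-C_0-3|J|>0$. ∎

**Lemma 5.** *If $u_{iak}=\pm1/3$, then $\pm E_{iak}>0$.*

*Proof.* Lemma 2, applied to Step 4, gives
$$\big|E_{iak}-mP(W_{ia})u_{iak}/n_{ia}\big|\le C\omega(C\eta),$$
with $C$ independent of $\eta$. By (7) and (9), the coefficient of $u_{iak}$ is bounded away from zero. Take $\eta$ small. ∎

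**Theorem 6.** *Let $d\ge2$ and assume (3). There is $K_0=K_0(d,\kappa,b,\omega)$ such that, whenever $mM\ge K_0$, some $L$-net of $m$ generators has a balanced Voronoi tessellation. Here $L=L(d,\kappa,b,\omega,mM)$.*

*Proof.* The controls range over a finite-dimensional box. By Brouwer's theorem, the map sending $v$ to the projection of $v-E(v)$ onto this box has a fixed point. At that point, a control with positive excess is at its lower endpoint, and a control with negative excess is at its upper endpoint.

The $E_i$ sum to zero. If they do not all vanish, then $w$ takes both values $0$ and $|I|$, so its ordered values have a gap of at least one. The indices above the gap all have $E_i\le0$, contrary to Lemma 3.

Thus $\sum_aE_{ia}=E_i=0$ for every $i$. The same argument, with a gap of at least $T/|J|$ and Lemma 4, shows that all $E_{ia}$ vanish. Finally, Lemma 5 excludes a nonzero $E_{iak}$. Hence every $\pi_{iak}$ equals one. ∎

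### 4.2 Admissible Priors

**Theorem 7.** *Let $d\ge2$ and let $P$ be a prior on a convex body. The following are equivalent.*

1. *$P$ is doubling.*
2. *There is $A$ such that, for every $m\ge1$, $P$ has a balanced $A$-round Voronoi tessellation with $m$ regions.*

*The constant $A$ can be chosen to depend only on $d$, $\kappa$ and the doubling constant.*

*Proof.* **Sufficiency.** For $0<M\le1$, put
$$R(z)=\max\{r\le1:P(B(z,r))\le M\}.$$
This function is 1-Lipschitz, and it is positive because Lemma 1 excludes atoms. Moreover, $M/D\le P(B(z,R(z)))\le M$. Doubling and Lemma 1 give (3), with $b$ and $\omega$ depending only on $D$ and $\kappa$. For $m\ge K_0$, apply Theorem 6 with $M=K_0/m$.

It remains to treat $m<K_0$. For $m=1$, use $o$. For $m=2$, rotate the pair $o\pm\kappa e(\phi)/2$ until its bisector halves $P$.

For $m\ge3$, cut $\Omega$ into $m$ wedges of equal mass about $o$, starting from an angular quantile $v\in\mathbb R/\mathbb Z$. By Lemma 1, every angle is at least $4\beta$, where $\beta>0$ depends only on $d,D,\kappa$. Let $Z_k$ be the closed set of $v$ for which the $k$th angle is at least $\pi-\beta$. The $Z_k$ are disjoint because $m\ge3$, and they are translates of one another. They therefore cannot cover the connected circle.

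Fix $v$ outside their union. Keep one side of the wedges fixed, and let each other side vary by at most $\beta/4$. All angles stay in $[3\beta,\pi-\beta/2]$. By doubling, at the two endpoints for the $k$th side, the cumulative mass is below and above $k/m$ by a fixed margin. Use generators $o+\eta q_k$ with $q_k$ as in (10). As in Lemma 2, their regions differ from the wedges only within $C\eta$ of boundedly many hyperplanes. The signs persist for small $\eta$, so the fixed-point argument of Theorem 6 gives balance. The generators are uniformly separated and uniformly inside $\Omega$, which gives roundness.

**Necessity.** Consider a balanced $A$-round tessellation with $m\ge2$. Let $\ell(z)$ be the distance to the second nearest generator, which is the local feature size of Ruppert (1995). It is 1-Lipschitz, and
$$r_j\le\ell(z)\le3Ar_j\qquad(z\in V_j).$$
Indeed, all other generators are at least $2r_j$ from $x_j$, while the generator of a touching region is within $2Ar_j$ of $x_j$.

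A region $V_k$ meeting $B(z,\ell(z)/2)$ has $r_k\ge\ell(z)/(6A)$ and $|x_k-z|\le2\ell(z)$. There are at most $N_0=(12A+1)^d$ such regions. Hence
$$P(B(z,r_j/2))\le N_0/m\qquad(z\in V_j).\tag{11}$$

Put $\delta=1/(8A)$. Let the integer $N_1$ bound the size of a $\delta$-separated set in a ball of radius $8A$, and fix an integer $Q>N_0N_1$. We claim that, for every integer $n$,
$$P(B(z,r))<Q^{-n}\quad\Longrightarrow\quad P(B(z,2r))\le N_0Q^{N_1-n}.\tag{12}$$
This is trivial if $n\le N_1$. Otherwise, for each $k=n-N_1,\dots,n$, take a region containing $z$ in the tessellation with $m=Q^k$. It is not contained in $B(z,r)$, so its inner radius is at least $r/(2A)$. If one of these inner radii is at least $4r$, then (11) proves (12).

If none is, all these regions lie in $B(z,8Ar)$. Cover the $k$th by at most $N_1$ balls of radius $\delta r$ centered in it. Together with (11), this gives a point $z_k$ of that region with
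$$Q^{-k}/N_1\le P(B(z_k,\delta r)),\qquad P(B(z_k,2\delta r))\le N_0Q^{-k}.$$
Since $Q>N_0N_1$, these $N_1+1$ points are $\delta r$-separated. This contradicts the definition of $N_1$ and proves (12).

If a ball centered in $\Omega$ were null, repeated use of (12) would make $\Omega$ null. So we may take the largest admissible $n$ in (12), which gives doubling with $D=N_0Q^{N_1+1}$. ∎

**Corollary 8.** *For a doubling prior and $d\ge2$, the tessellations of Theorem 7 have $\mathcal E\le Cm^{-2/d}$. If the prior has a density bounded above and away from zero, all diameters are at most $Cm^{-1/d}$, and both orders are optimal.*

*Proof.* The inner balls are disjoint, so $\sum r_j^d\le C$. Therefore
$$\mathcal E\le\frac{A^2}m\sum r_j^2\le A^2\Big(\frac1m\sum r_j^d\Big)^{2/d}\le Cm^{-2/d}.$$
A lower bound on the density gives $r_j^d\le C/m$. An upper bound forces any set of mass $1/m$ to have diameter at least $cm^{-1/d}$. It also implies that $m$ balls of radius $cm^{-1/d}$ carry at most half of the mass. Hence $\mathcal E\ge c^2m^{-2/d}/2$ for any $m$ generators. ∎

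This last, classical, argument also shows that the $\mathcal O(m^{-1/2})$ energy bound used by Gai and Zhang can hold only for $d\le4$.

**Corollary 9.** *Let $d\ge2$. If $P$ has support $\Omega$ and charges no hyperplane, it has balanced Voronoi tessellations for all large $m$, with maximum diameter tending to zero.*

*Proof.* Fix $r\in(0,1]$, and take $R\equiv r$ and $M=1$. Compactness gives $\inf_{z\in\Omega}P(B(z,s))>0$ for $s>0$, and $\sup_HP(H_s)\to0$ as $s\to0$. Thus (3) holds. For large $m$, Theorem 6 gives regions of diameter at most $r/10$. ∎

### 4.3 Failure on the Line

**Theorem 10.** *There are continuous densities on $[0,1]$, arbitrarily close to one, that have no balanced Voronoi tessellation with $m=2^n$ regions for any sufficiently large $n$.*

*Proof.* For $0<\tau\le1/5$, define the quantile function $q$ by $q(0)=0$ and
$$q'(u)=1+\tau\sum_{k\ge1}2^{-k/2}\sin(2^k\pi u).$$
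Balanced regions have lengths $\ell_j=q(j/m)-q((j-1)/m)\le2/m$.

If they are Voronoi regions, let $a_j>0$ be half the gap between the $j$th generator and the next. Then $\ell_j=a_{j-1}+a_j$ for $1<j<m$, and telescoping gives $|\sum_j(-1)^j\ell_j|\le8/m$. For $m=2^n$, however, orthogonality gives
$$\sum_j(-1)^{j-1}\ell_j=\int_0^1q'(u)\operatorname{sgn}\sin(m\pi u)\,du=\frac{2\tau}{\pi\sqrt m}.$$
These are incompatible for large $m$. ∎

### 4.4 Centroid Error

Define the *defect* of a region by
$$\Delta_j=|mP(V_j)-1|+m^{1/d}|x_j-c_j|.$$
Requiring all defects to vanish imposes about $(d+1)m$ conditions on $dm$ coordinates. The next theorem turns this count into a lower bound.

**Theorem 11.** *Let $d\ge2$ and $0<\tau\le1$. Every convex body carries a prior with a continuous density, within a factor $1+\tau$ of uniform, that has both of the following properties.*

1. *It has no balanced CVT for any $m\ge2$.*
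2. *For each $A$ and all sufficiently large $m$, every $A$-round Voronoi tessellation with $m$ regions has more than $m/(2d+2)$ regions with $\Delta_j>(\log m)^{-4d-3}$.*

*Proof.* **A random density.** Let $\psi_0(z)=\prod_l(1/2-|z_l|)_+$ and $\psi(z)=(1,z)\psi_0(z)\in\mathbb R^{d+1}$. For a dyadic cube $Q$ with center $z_Q$ and side $2^{-k}$, put $\psi_Q(z)=\psi(2^k(z-z_Q))$. Take independent vectors $\xi_Q$, uniform on $[-1,1]^{d+1}$, and define
$$\rho=1+\sum_{k\ge1}\frac{\tau}{10k^2}\sum_{Q\text{ of side }2^{-k}}\langle\xi_Q,\psi_Q\rangle,\qquad Z=\int_\Omega\rho.$$
The series converges uniformly, and $|\rho-1|\le\tau/5$. Let $P$ have density $\rho/Z$.

**A union bound.** Fix $L\ge1$ and $m\ge2$, and put $h=m^{-1/d}$. Let $\mathcal F(m,L,g,\delta)$ be the event that some $h/L$-separated set of at most $m$ generators in $\Omega$ has $g$ marked regions satisfying
$$B(x,h/L)\subset V_x\subset B(x,Lh),\qquad\Delta_x\le\delta.$$
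The defect is always normalized by $m$. We show that, for small $\delta$, this event has outer probability at most
$$\delta^{-1}(C\delta^{-d})^m\big(C\delta\log^2(2m)\big)^{(d+1)g}.\tag{13}$$
The constants and the smallness threshold depend only on $\Omega,L,\tau$.

Round the generators to $\delta h\mathbb Z^d$ and round $Z$ to $\delta\mathbb Z$, denoting the results by hats. On $B(x,2Lh)$, rounding changes each inequality
$$2\langle z-x,x'-x\rangle/|x'-x|^2\le1$$
by at most $C\delta$. By convexity, for marked $x$ the region $\hat V_x$ lies between the homothetic copies of $V_x$ about $x$ with ratios $1\pm C\delta$. Thus $\hat V_x\supset B(\hat x,h/(2L))$, and the vector
$$S_x=h^{-d}\int_{\hat V_x}\Big(1,\frac{z-\hat x}h\Big)\rho(z)\,dz$$
is within $C\delta$ of $(\hat Z,0)$.

There are at most $Cm\delta^{-d}$ relevant grid points. The number of choices of the unordered rounded set, its marks and $\hat Z$ is therefore at most $\delta^{-1}(C\delta^{-d})^m$.

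Fix a choice whose marked regions contain the stated balls. Inside each such ball, select a dyadic cube $Q_x$ of side $2^{-k}\asymp h$, so that $k\le C\log(2m)$. Condition on all variables other than the $\xi_{Q_x}$. Then $S_x$ is an affine function of $\xi_{Q_x}$ alone. Since $\psi_0$ is even in each coordinate, the linear part is triangular, with diagonal entries at least $c/k^2$.

The marked conditions are thus conditionally independent, and each has probability at most $(C\delta k^2)^{d+1}$. This proves (13).

**The first property.** In a balanced CVT, each generator lies in the interior of its region. If one exists, then for some integer $L$ the event $\mathcal F(m,L,m,\delta)$ holds for every $\delta>0$. For fixed $m$ and $L$, the bound (13) is $\mathcal O(\delta^{m-1})$, which tends to zero. A countable union proves the first property almost surely.

**The second property.** Take $\delta=(\log m)^{-4d-3}$ and $g=\lceil m(2d+1)/(2d+2)\rceil$. Suppose that an $A$-round tessellation has $g$ regions of defect at most $\delta$, and mark them. They have volume comparable to $1/m$, so their radii are comparable to $h$.

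Delete every generator whose region touches no marked region. By convexity, the marked regions do not change. If $V_k$ touches a marked $V_j$ at $z$, then
$$r_j\le|z-x_j|=|z-x_k|\le Ar_k.$$
The remaining generators are therefore separated at scale $h$. So $\mathcal F(m,L,g,\delta)$ holds for some $L=L(A,\Omega)$.

Since $(d+1)g\ge(d+\frac12)m$, for large $m$ the bound (13) is at most
$$\delta^{-1}\big(C\delta^{1/2}(\log m)^{2d+1}\big)^m=\delta^{-1}\big(C/\sqrt{\log m}\big)^m.$$
This is summable in $m$. The Borel–Cantelli lemma, applied for each integer $A$, completes the proof. ∎

For this prior and large $m$, (1) shows that every $A$-round CVT gives TWAE a target at total variation distance at least $(\log m)^{-4d-3}/(4d+4)$ from the prior. Theorem 7 gives round Voronoi tessellations of the same prior for which this distance is zero.

## 5 Discussion and Conclusion

TWAE asks its regions to be Voronoi, balanced and centroidal. CVTs provide the first and third properties, and centroidal power diagrams provide the second and third. We have shown that, on convex bodies of dimension at least two, the first two can be obtained for every $m$ with uniformly round regions exactly when the prior is doubling. Neither a uniform prior nor a special lattice is needed. All three properties together can be impossible for priors arbitrarily close to uniform.

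These are existence and impossibility results, and we report no experiments. The construction uses a fixed-point theorem, and its constants are large and not optimized, so it gives no efficient algorithm. Theorem 11 does not cover the exactly uniform ball. That prior has balanced CVTs made of congruent wedges, but we do not know whether it has uniformly round ones. We also do not know whether, for a uniform prior, exact balance is compatible with the optimal leading constant of the clustering energy.

## References

F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

F. de Goes, K. Breeden, V. Ostromoukhov and M. Desbrun. Blue noise through optimal transport. *ACM Transactions on Graphics*, 31, 2012.

Q. Du, V. Faber and M. Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review*, 41, 1999.

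U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20, 2002.

K. Gai and S. Zhang. Tessellated Wasserstein auto-encoders. arXiv:2005.09923, 2020.

G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete & Computational Geometry*, 57, 2017.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

R. Karasev, A. Hubard and B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geometriae Dedicata*, 170, 2014.

R. Lindenbergh. *Limits of Voronoi Diagrams*. PhD thesis, Utrecht University, 2002.

M. Pavone, A. Arsie, E. Frazzoli and F. Bullo. Equitable partitioning policies for mobile robotic networks. arXiv:0903.5267, 2009.

J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *Journal of Algorithms*, 18, 1995.

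G. Voinov. Optimal-diameter partitions into regions of the prescribed measure. arXiv:2609.23867, 2026.
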